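\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\dv}{\operatorname{div}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\step}[2]{\smallskip\noindent\textit{Step #1} \ \textbf{#2}}

\title[Steady state controllability by nonnegative controls]
{A short proof of steady state controllability under positivity constraints for semilinear heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Pighin and Zuazua showed that a semilinear heat equation with a $C^1$ nonlinearity can be steered, in large time and by a nonnegative boundary control, from one bounded steady state to another. The two states must be joined by a continuous path of bounded steady states whose boundary values on the control region have a positive lower bound.

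We give a short proof of this theorem under the same hypotheses, quoting no result from control theory. We interpolate between neighbouring steady states and remove the error by a geometric series. The terms of the series come from one linear inequality, in which the boundary observation is measured in $L^1$. We prove this inequality too.
\end{abstract}

\maketitle

\section{Introduction}

The controllability of parabolic equations is well understood when the control is free to change sign (see \cite{FI}, \cite{Im} and \cite{FZ}). Temperatures and densities, however, are nonnegative, and the boundary values that drive them should be so as well.

For the linear heat equation, this constraint was studied by Loh\'eac, Tr\'elat and Zuazua \cite{LTZ}. Pighin and Zuazua \cite[Theorem 1.2]{PZ} then proved constrained controllability along paths of steady states for semilinear equations, with no sign or growth condition on the nonlinearity. Following an idea of Coron and Tr\'elat \cite{CT}, they cross the path in small steps. This stair-case method has since been applied to monostable and bistable equations (\cite{PTZ}, \cite{RZ}) and to quasilinear ones (\cite{NC}).

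The stair-case itself takes a few lines. The work lies in making one step with a control which is small \emph{in $L^\infty$}. In \cite{PZ}, the initial datum is smoothed by Moser's estimates, and the domain and the coefficients are extended across the control region. A semilinear null controllability theorem of Imanuvilov and Yamamoto (see \cite{IY}), which rests on a Carleman inequality and a fixed point argument, is applied in the larger domain. Local regularity then bounds the trace of the controlled solution, and a local existence theorem removes a truncation of the nonlinearity.

In this paper we keep the stair-case and the truncation, and we replace the rest by a direct argument. The point is that the Carleman inequality, together with one application of H\"older's inequality on the boundary, yields a linear estimate having both a \emph{small} constant in front of the source and an \emph{$L^1$} norm on the observation. By duality, the first feature takes care of the nonlinearity, and the second one gives bounded controls. No extension, smoothing of data, regularity bootstrap, compactness-based fixed point theorem or nonlinear existence theory is needed.

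Several of the ideas are borrowed. The Carleman computation and the construction of the weight are those of Fursikov and Imanuvilov (\cite{FI}, \cite{Im}), trimmed to our needs. The use of a large Carleman parameter to obtain a contraction is due to Hern\'andez-Santamar\'ia, Le Balc'h and Peralta \cite{HLP} and to Ervedoza, Lemoine and M\"unch \cite{ELM}, and we run the iteration as Graves does in \cite{Gr}. Turning the data into a source by a cut-off in time is a common device. It is used for interior controls in \cite{LB}, where $L^\infty$ bounds then come from a bootstrap. Observation in $L^1$ as a way to bounded controls appears in \cite{FZ} for interior controls, and in \cite{AEWZ} for boundary controls of the linear heat equation. Our contribution is the combination of these ideas through Proposition \ref{prop:key}.

\subsection{Statement of the main result}
Let $\Omega\subset\mathbb{R}^n$, $n\geq1$, be a bounded connected open set of class $C^2$, with outward unit normal $\nn$. Let $\Gamma\subset\partial\Omega$ be nonempty and relatively open. We consider
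\begin{equation}\label{eq:system}
\begin{cases}
y_t-\dv(A\nabla y)+b\cdot\nabla y+f(x,y)=0 & \mbox{in } (0,T)\times\Omega,\\
y=u\mathbf{1}_\Gamma & \mbox{on } (0,T)\times\partial\Omega,\\
y(0,\cdot)=y_0 & \mbox{in } \Omega,
\end{cases}
\end{equation}
where $A\in W^{1,\infty}(\Omega;\mathbb{R}^{n\times n})$ is symmetric and uniformly coercive, $b\in W^{1,\infty}(\Omega;\mathbb{R}^n)$ and $f\in C^1(\overline\Omega\times\mathbb{R})$. We write $f(y)$ for $f(x,y)$, and we set
\begin{gather*}
Q_T=(0,T)\times\Omega,\qquad \Sigma_T=(0,T)\times\Gamma,\\
W_T=H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^2(\Omega)\cap H^1_0(\Omega)),\\
\Delta_A\varphi=\dv(A\nabla\varphi),\qquad \partial_A\varphi=A\nabla\varphi\cdot\nn,\qquad
P^*\varphi=-\varphi_t-\Delta_A\varphi-\dv(b\varphi),\\
\B_T(y,u;\varphi)=\int_{Q_T}y\,P^*\varphi+\int_{\Sigma_T}u\,\partial_A\varphi .
\end{gather*}
The index $T$ is dropped when $T=1$.

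Solutions are understood by transposition.\footnote{In \cite{PZ} the conormal vector is normalized to length one. This multiplies all boundary data by the fixed function $|A\nn|$, which is bounded above and below, and so it does not affect the theorem. We use $H^2$ test functions, the natural class in a $C^2$ domain.} A function $y\in L^\infty(Q_T)\cap C^0([0,T];H^{-1}(\Omega))$ solves \eqref{eq:system} if the identity
\begin{equation}\label{eq:weak}
\B_T(y,u;\varphi)+\int_{Q_T}f(y)\varphi=\int_\Omega y_0\varphi(0)-\int_\Omega y_1\varphi(T)
\end{equation}
holds for all $\varphi\in W_T$ with $\varphi(T)=0$, in which case the last term is absent.

If $y\in L^\infty(Q_T)$ satisfies \eqref{eq:weak} for \emph{all} $\varphi\in W_T$, then $y$ is a solution and $y(T)=y_1$. Indeed, test functions with separated variables show that $y$ is weakly continuous in $L^2(\Omega)$, hence continuous in $H^{-1}(\Omega)$, with end values $y_0$ and $y_1$.

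\begin{definition}
We call $\overline y\in L^\infty(\Omega)$ a bounded steady state, with boundary value $\overline u\in L^\infty(\Gamma)$, if for all $\varphi\in H^2(\Omega)\cap H^1_0(\Omega)$
\begin{equation}\label{eq:steady}
-\int_\Omega\overline y\,\big(\Delta_A\varphi+\dv(b\varphi)\big)+\int_\Gamma\overline u\,\partial_A\varphi+\int_\Omega f(\overline y)\varphi=0.
\end{equation}
The set $\mathscr S$ of these states carries the $L^\infty$ distance.
\end{definition}

\begin{theorem}[Steady state controllability, {\cite[Theorem 1.2]{PZ}}]\label{th:main}
Let $\gamma:[0,1]\to\mathscr S$ be a continuous path from $y_0$ to $y_1$. Suppose that, for some $\nu>0$, the boundary value of every $\gamma(\sigma)$ is at least $\nu$ a.e. on $\Gamma$. Then, for every sufficiently large $T$, there is a control $u\in L^\infty(\Sigma_T)$ such that:
\begin{itemize}
\item \eqref{eq:system} has a unique solution $y$, and $y(T,\cdot)=y_1$;
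\item $u\geq0$ a.e. on $\Sigma_T$.
\end{itemize}
\end{theorem}

Besides textbook functional analysis and calculus on manifolds, the proof uses only the $L^2$ theory of the linear Dirichlet problem, recalled in Section \ref{sec:max}.

\subsection{Orientation}
The remaining sections are the following:
\begin{itemize}
\item Section 2: Proof of Theorem \ref{th:main} from two linear estimates;
\item Section 3: Conclusions and open problems;
\item Appendix: Proof of the two linear estimates.
\end{itemize}

\section{Steady state controllability by interpolation and correction}\label{sec:proof}

We need two ingredients, both proved in the Appendix. In the first one, $\varphi$ is free at $t=0$ and at $t=1$.

\begin{proposition}[Weighted inequality]\label{prop:key}
For every $\varepsilon>0$, there are a continuous function $\rho:(0,1)\times\overline\Omega\to(0,1]$ and a constant $C_\varepsilon>0$ such that
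\begin{equation}\label{eq:key}
\|\rho\varphi\|_{L^2(Q)}\leq\varepsilon\|\rho P^*\varphi\|_{L^2(Q)}+C_\varepsilon\|\partial_A\varphi\|_{L^1(\Sigma)},\qquad\forall\,\varphi\in W.
\end{equation}
\end{proposition}

\begin{lemma}[Maximum principle]\label{lem:max}
Let $c,F\in L^\infty(Q_T)$, with $|c|\leq L$, and let $v\in L^\infty(\Sigma_T)$. Suppose that $z\in L^2(Q_T)$ satisfies
\[
\B_T(z,v;\varphi)+\int_{Q_T}cz\varphi=\int_{Q_T}F\varphi
\]
for all $\varphi\in W_T$ with $\varphi(T)=0$. Then $|z|\leq e^{(L+1)T}\max\{\|F\|_{L^\infty},\|v\|_{L^\infty}\}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $R=1+\max_\sigma\|\gamma(\sigma)\|_{L^\infty}$ and
\[
g(x,y)=f\big(x,\max\{-R,\min\{y,R\}\}\big).
\]
Let $L\geq1$ be a Lipschitz constant of $g$ in $y$. We take $\rho$ and $C_\varepsilon$ from Proposition \ref{prop:key}, with $\varepsilon=1/(2L)$. Let $H\subset L^2(Q)$ be the space normed by $\|F\|_H=\|F/\rho\|_{L^2(Q)}$.

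\step{1}{Duality.}
For every $F\in H$, there is a pair $(z,v)\in H\times L^\infty(\Sigma)$ with
\begin{equation}\label{eq:dual}
\B(z,v;\varphi)=\int_QF\varphi\quad\forall\,\varphi\in W,\qquad
\|z\|_H\leq\varepsilon\|F\|_H,\qquad \|v\|_{L^\infty}\leq C_\varepsilon\|F\|_H.
\end{equation}
Indeed, endow $L^2(Q)\times L^1(\Sigma)$ with the norm $\varepsilon\|\cdot\|_{L^2}+C_\varepsilon\|\cdot\|_{L^1}$. By \eqref{eq:key}, the functional $(\rho P^*\varphi,\partial_A\varphi)\mapsto\int_QF\varphi$ is well defined on a subspace and has norm at most $\|F\|_H$. A Hahn--Banach extension of it is represented by a pair $(z/\rho,v)\in L^2(Q)\times L^\infty(\Sigma)$, and this is \eqref{eq:dual}.

\step{2}{Interpolation.}
Let $p,q$ be two states on the path, with boundary values $\overline u_p,\overline u_q$, and let $\delta=\|q-p\|_{L^\infty}$. Below, $C$ does not depend on $p$ and $q$. Fix a smooth $\chi:[0,1]\to[0,1]$, equal to $0$ near $t=0$ and to $1$ near $t=1$, and set
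\begin{gather*}
y^0=(1-\chi)p+\chi q,\qquad u^0=(1-\chi)\overline u_p+\chi\overline u_q\geq\nu,\\
e^0=\chi'(q-p)+g(y^0)-(1-\chi)g(p)-\chi g(q).
\end{gather*}
We test \eqref{eq:steady} for $p$ with $(1-\chi(t))\varphi(t)$ and for $q$ with $\chi(t)\varphi(t)$, add, and integrate in time. This gives, for $j=0$,
\begin{equation}\label{eq:approx}
\B(y^j,u^j;\varphi)+\int_Qg(y^j)\varphi=\int_\Omega p\,\varphi(0)-\int_\Omega q\,\varphi(1)+\int_Qe^j\varphi,\qquad\forall\,\varphi\in W.
\end{equation}
We have $|e^0|\leq(|\chi'|+L)\delta$, and $e^0$ vanishes outside a fixed compact subinterval of $(0,1)$, on which $\rho$ is bounded below. Hence $\|e^0\|_{L^\infty}+\|e^0\|_H\leq C\delta$.

\step{3}{Correction.}
Given \eqref{eq:approx} with $e^j\in H$, take $(z,v)$ from \eqref{eq:dual} with $F=e^j$, and set
\[
y^{j+1}=y^j-z,\qquad u^{j+1}=u^j-v,\qquad e^{j+1}=g(y^{j+1})-g(y^j).
\]
Then \eqref{eq:approx} holds for $j+1$, and $\|e^{j+1}\|_H\leq L\|z\|_H\leq\frac12\|e^j\|_H$. Thus the corrections are summable: $y^j\to y$ in $L^2(Q)$ and $u^j\to u$ in $L^\infty(\Sigma)$. The pair $(y,u)$ satisfies \eqref{eq:approx} with no error term, and
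\begin{equation}\label{eq:usmall}
\|u-u^0\|_{L^\infty}\leq2C_\varepsilon\|e^0\|_H\leq C\delta.
\end{equation}
Write $g(y)-g(y^0)=c\,(y-y^0)$, with $|c|\leq L$. Subtracting \eqref{eq:approx} for $j=0$, we see that Lemma \ref{lem:max} applies to $y-y^0$, with $v=u-u^0$ and $F=-e^0$. Therefore
\begin{equation}\label{eq:ysmall}
\|y-y^0\|_{L^\infty}\leq C\delta.
\end{equation}
If $C\delta\leq\min\{1,\nu\}$, then $u\geq0$ and $|y|\leq R$, so that $g(y)=f(y)$. In other words, \eqref{eq:weak} holds for all $\varphi\in W$, with end states $p$ and $q$ and a nonnegative control.

\step{4}{Conclusion.}
Since $\gamma$ is uniformly continuous, there is $N$ such that the smallness condition holds for each pair $p=\gamma(\frac{k-1}N)$, $q=\gamma(\frac kN)$, $1\leq k\leq N$. For $T\geq N$, we place the $k$-th pair $(y,u)$ on $(k-1,k)$, and we rest at $y_1$, with its boundary value, on $(N,T)$. When the identities of all the pieces are added, the terms at the intermediate times cancel. We obtain \eqref{eq:weak} for all $\varphi\in W_T$, with $y$ and $u$ bounded and $u\geq0$.

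Finally, the difference of two bounded solutions with the same data satisfies the hypothesis of Lemma \ref{lem:max} with a bounded $c$, $F=0$ and $v=0$. Hence it vanishes.
\end{proof}

\section{Conclusions and open problems}

We have derived Theorem \ref{th:main} from the linear inequality \eqref{eq:key} and the maximum principle. The other results of \cite{PZ}, on dissipative systems and on the minimal time, are not considered here.

\subsection{What the proof uses}
It suffices that $f$ be measurable in $x$, with $f(\cdot,0)$ bounded, and locally Lipschitz in $y$ uniformly in $x$. Moreover, by \eqref{eq:usmall} and \eqref{eq:ysmall}, the state stays as close to the path as we wish when $N$ is large. The control also respects any upper bound that the steady boundary values satisfy with a uniform margin.

\subsection{The control time}
The time $N$ depends on the constants in \eqref{eq:key}, and there is no reason for it to be close to the minimal one. It would be interesting to compare the two as $\nu\to0$.

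\section{Appendix}

\subsection{The maximum principle}\label{sec:max}
We recall a standard fact (see \cite[Chapter III]{LSU} and \cite[Chapters VI and VII]{Li}). For $c\in L^\infty(Q_T)$ and $h\in L^2(Q_T)$, there is a unique $\varphi\in W_T$ with
\begin{equation}\label{eq:adjoint}
P^*\varphi+c\varphi=h,\qquad\varphi(T)=0,
\end{equation}
and $\|\varphi\|_{W_T}\leq C\|h\|_{L^2}$. If $h\geq0$, then $\varphi\geq0$, and therefore $\partial_A\varphi\leq0$ on $(0,T)\times\partial\Omega$.

\begin{proof}[Proof of Lemma \ref{lem:max}]
Let $M=\max\{\|F\|_{L^\infty},\|v\|_{L^\infty}\}$ and $Z(t)=Me^{(L+1)t}$, so that $Z'+cZ\geq Z\geq M$. Given $h\geq0$, let $\varphi$ solve \eqref{eq:adjoint}. By Green's formula,
\begin{align*}
\int_{Q_T}Zh&=\int_{Q_T}(Z'+cZ)\varphi+\int_0^T\!\!\int_{\partial\Omega}Z\,|\partial_A\varphi|+M\int_\Omega\varphi(0)\\
&\geq\Big|\int_{Q_T}F\varphi-\int_{\Sigma_T}v\,\partial_A\varphi\Big|=\Big|\int_{Q_T}zh\Big|.
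\end{align*}
Hence $|z|\leq Z$.
\end{proof}

\subsection{The weighted inequality}
Steps 1 and 2 below are the classical argument of \cite{FI} and \cite{Im}. We include them so that nothing has to be quoted. Step 3 is the passage to $L^1$.

\begin{proof}[Proof of Proposition \ref{prop:key}]
\step{1}{The weight.}
There is $\psi\in C^\infty(\mathbb{R}^n)$ such that
\[
\psi<0\ \mbox{ and }\ \nabla\psi\neq0\ \mbox{ in }\overline\Omega,\qquad\partial_A\psi<0\ \mbox{ on }\partial\Omega\setminus\Gamma.
\]
The first condition is met by subtracting a constant. If $n=1$, one of the functions $\pm x$ meets the others.

Let $n\geq2$. A $C^1$ approximation of a function with gradient $-\nn$ on $\partial\Omega$ gives a smooth Morse function $\psi_0$ on $\mathbb{R}^n$ with $\partial_A\psi_0<0$ on $\partial\Omega$. (Mollify, then subtract a small generic linear function, using Sard's theorem.) Let $G$ be an open ball centred on $\Gamma$, with $G\cap\partial\Omega\subset\Gamma$. The function $\psi_0$ has finitely many critical points in the bounded connected open set $\Omega\cup G$. Moving them along disjoint arcs, we get a diffeomorphism $\Phi$ of $\mathbb{R}^n$ which sends them into $G\setminus\overline\Omega$ and is the identity outside a compact subset of $\Omega\cup G$. Then $\psi=\psi_0\circ\Phi^{-1}$ is suitable, because it equals $\psi_0$ near $\partial\Omega\setminus G$.

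For $\lambda,s\geq1$, we define
\begin{gather*}
\theta=t^{-2}(1-t)^{-2},\qquad\rho=\exp\big(s\theta(e^{\lambda\psi}-1)\big),\qquad\tau=s\lambda\theta e^{\lambda\psi},\\
X=A\nabla\psi,\qquad a=X\cdot\nabla\psi,\qquad|\nabla w|_A^2=A\nabla w\cdot\nabla w.
\end{gather*}
Then $\min_{\overline\Omega}a>0$, $\theta\geq1$, $|\theta'|\leq2\theta^{3/2}$, $\nabla\rho=\tau\rho\nabla\psi$ and $\nabla\tau=\lambda\tau\nabla\psi$. For every $k$, the function $\theta^k\rho$ is smooth on $\overline Q$ and vanishes at $t=0$ and $t=1$. So all the integrals below are finite, and integration by parts in time leaves no end terms.

Given $\varphi\in W$, we set $w=\rho\varphi$ and
\[
D=\|\rho P^*\varphi\|_{L^2(Q)},\quad\beta=\|\theta^{1/2}\rho\,\partial_A\varphi\|_{L^2(\Sigma)},\quad
E=\int_Q\big(s^3\theta^3w^2+s\theta|\nabla w|^2\big).
\]

\step{2}{Observation in $L^2$.}
Expanding, we find $-\rho P^*\varphi=I+J+K$, where
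\begin{gather*}
I=\Delta_Aw+a\tau^2w,\qquad J=w_t-2\tau X\cdot\nabla w-2\lambda a\tau w,\\
K=\big(\lambda a\tau-\tau\dv X-\rho_t/\rho-\tau\,b\cdot\nabla\psi+\dv b\big)w+b\cdot\nabla w.
\end{gather*}
We compute $\int_QIJ$ by parts. Here $O(1)$ denotes a function bounded independently of $\lambda$, $s$ and $\varphi$. First, $\int_Qw_t\Delta_Aw=0$. Next,
\begin{align*}
\int_Qa\tau^2w\,J&=\int_Q\big[(\lambda a^2+O(1))\tau^3-a\tau\tau_t\big]w^2,\\
-2\lambda\int_Qa\tau w\,\Delta_Aw&=\int_Q\big[2\lambda a\tau|\nabla w|_A^2+2\lambda w\,A\nabla w\cdot\nabla(a\tau)\big],\\
-2\int_Q\tau(X\cdot\nabla w)\Delta_Aw&=\int_Q\big[2\lambda\tau(X\cdot\nabla w)^2-(\lambda a+O(1))\tau|\nabla w|_A^2\big]\\
&\qquad-\int_0^1\!\!\int_{\partial\Omega}\tau\,\partial_A\psi\,|\nabla w|_A^2.
\end{align*}
The last identity uses two facts. In $\Omega$, since $A$ and $X$ are Lipschitz,
\[
2A\nabla w\cdot\nabla(X\cdot\nabla w)=X\cdot\nabla|\nabla w|_A^2+O(1)|\nabla w|_A^2.
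\]
On $\partial\Omega$, since $\nabla w$ is normal, $\partial_Aw\,(X\cdot\nabla w)=\partial_A\psi\,|\nabla w|_A^2$.

In the sum, the coefficient of $\tau^3w^2$ is $\lambda a^2+O(1)$, and that of $\tau|\nabla w|_A^2$ is $\lambda a+O(1)$. We fix $\lambda$ so that both are at least $1$. From now on constants may depend on $\lambda$, and $\tau$ is comparable to $s\theta$. The boundary term has the good sign outside $\Gamma$, and on $\Gamma$ it is at least $-Cs\beta^2$. Discarding the square $2\lambda\tau(X\cdot\nabla w)^2$, we get, for some $c_0>0$,
\[
c_0E\leq\int_QIJ+Cs\beta^2+C\int_Q\big(s^2\theta^{5/2}w^2+s\theta|w||\nabla w|\big).
\]
Moreover, $\int_QIJ\leq\frac12\|I+J\|_{L^2}^2\leq D^2+\|K\|_{L^2}^2$ and $|K|\leq C(s\theta^{3/2}|w|+|\nabla w|)$. Hence
\[
c_0E\leq D^2+Cs\beta^2+C\int_Q\big(s^2\theta^3w^2+|\nabla w|^2\big)\leq D^2+Cs\beta^2+CE/s.
\]
For large $s$ this gives $E\leq C(D^2+s\beta^2)$. Since $s^3\|w\|_{L^2}^2\leq E$, we can fix $s$ so large that also
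\begin{equation}\label{eq:L2}
\|\rho\varphi\|_{L^2(Q)}\leq\frac\varepsilon2\,(D+\beta).
\end{equation}

\step{3}{Observation in $L^1$.}
Constants may now depend on $s$, so that $E^{1/2}\leq C(D+\beta)$. The function $m=\rho/\theta$ satisfies $|\nabla m|\leq C\rho$ and $|m_t|+|\Delta_Am|\leq C\theta\rho$. Therefore
\[
|P^*(m\varphi)|\leq|\rho P^*\varphi|+C\big(\theta|w|+|\nabla w|\big).
\]
Since $m\varphi$ vanishes at $t=1$, the estimate for \eqref{eq:adjoint} yields $\|m\varphi\|_W\leq C(D+\beta)$.

By interpolation, $W\subset L^\infty(0,1;H^1)\cap L^2(0,1;H^2)\subset L^{8/3}(0,1;H^{7/4}(\Omega))$. The trace maps $H^{3/4}(\Omega)$ into $H^{1/4}(\partial\Omega)\subset L^r(\partial\Omega)$ for some $r\in(2,8/3]$. Applying this to $\nabla(m\varphi)$, we obtain
\[
\|\theta^{-1}\rho\,\partial_A\varphi\|_{L^r(\Sigma)}\leq C(D+\beta).
\]
Define $\alpha\in(0,1)$ and $k$ by $\frac\alpha r+1-\alpha=\frac12$ and $k(1-\alpha)-\alpha=\frac12$. As $\theta^k\rho$ is bounded, the inequalities of H\"older and Young give
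\[
\beta\leq\|\theta^{-1}\rho\,\partial_A\varphi\|_{L^r(\Sigma)}^{\alpha}\,\|\theta^k\rho\,\partial_A\varphi\|_{L^1(\Sigma)}^{1-\alpha}
\leq\tfrac12(D+\beta)+C\|\partial_A\varphi\|_{L^1(\Sigma)}.
\]
Thus $\beta\leq D+2C\|\partial_A\varphi\|_{L^1(\Sigma)}$. Inserting this in \eqref{eq:L2}, we get \eqref{eq:key}.
\end{proof}

\end{document}
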